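# An Instance-optimal Sort for Complete-data k-nearest-neighbor Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Near neighbors of all the points of a sample can be estimated by computing a key from random normal projections, sorting, and looking at the $k$ points on either side. We determine how close these neighbors can be, for $n$ independent draws from an arbitrary distribution on a unit sphere of any dimension. The answer is given by the error of estimating a point in Gaussian noise, at the noise level that leaves $\log(n/k)$ nats of information. One fixed key, built from $O(\log n)$ projections, attains it for every distribution. No measurable key has a smaller mean squared distance, even if it uses any number of projections and is designed with knowledge of the distribution. The comparison holds for large $n/k$, up to an additive error $O(\delta)$ and a factor $n^{O(\delta)}$ in the sample size, for any fixed small $\delta>0$. For the uniform distribution on a sphere of dimension proportional to $\log n$, we obtain the best approximation ratio, which is below $\sqrt2$. For that distribution we also obtain a consistent dimension estimator that becomes inconsistent when exact neighbors replace the sorted ones.

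*Keywords*: dimension estimation, Gaussian channel, instance optimality, locality-sensitive hashing, random projections.

## 1. Introduction

Let $x_1,\dots,x_n$ be independent draws from a probability measure $\mu$ on the unit sphere $S$ of $\mathbf R^p$. We want near neighbors for all these points in nearly linear time. Murua and Wicker (2020) sort the data along random normal directions and take the $k$ points on either side of each point as its candidate neighbors. A projection on a line is only one possible sort key. We ask which key is best, and how close its candidates are.

**Definition 1.1.** *Projection sort. Take an integer $q$, a Borel function $\mathrm{key}:\mathbf R^q\to\mathbf R$, and a $q\times p$ matrix $A$ of independent $\mathrm N(0,1)$ entries, independent of the data. Sort the points by $\mathrm{key}(Ax_i)$, breaking ties at random. An ordered pair $(i,j)$, $i\ne j$, is a candidate pair if the two positions differ by at most $k$.*

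Both $q$ and the key may depend on $\mu$, $n$, $k$ and on auxiliary randomness. The class contains random lines, sorted hash strings built from normal projections (Charikar 2002; Bawa, Condie, and Ganesan 2005), and space-filling curves applied to projected data (Tao, Yi, Sheng, and Kalnis 2009).

We show that one key is asymptotically best for all distributions at once, and we give a formula for the distances that it attains. The key records which projection is largest in each of several blocks. This hash is not new (Eshghi and Rajaram 2008), and its cross-polytope variant has the optimal worst-case exponent on the sphere (Andoni, Indyk, Laarhoven, Razenshteyn, and Schmidt 2015). That result concerns collision probabilities at two prescribed distances, as does the lower bound of O'Donnell, Wu, and Zhou (2014). Locality-sensitive orderings (Chan, Har-Peled, and Jones 2020; Filtser 2023) also give worst-case guarantees. These results do not say whether another key could do better on a given distribution.

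Our upper bound is related to the work of Kipnis and Reeves (2021), who showed that the error of a random spherical code resembles Gaussian noise. The main difficulty is the converse, which must cover arbitrary keys and distributions. It uses a free energy formula of the kind proved for generalized linear models by Barbier, Krzakala, Macris, Miolane, and Zdeborová (2019). We need that formula without product structure and with exponentially small failure probability. We derive it by adapting the Hamilton–Jacobi method of Mourrat (2021) and Chen (2020).

The errors in our bounds are additive. The bounds are therefore informative when neighbor distances are not small, typically when the intrinsic dimension is at least of order $\log n$. Methods that adapt to the sample and the projections, such as data-dependent hashing (Andoni and Razenshteyn 2015), are outside Definition 1.1.

Section 2 states and proves the main results. Section 3 applies them to approximation ratios and to dimension estimation. Section 4 concludes, and the Appendix proves the free energy formula.

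## 2. Method

Throughout, $g$ is a standard normal vector, $\mathrm{KL}$ is relative entropy, and $L$ is any number with $|L-\log(n/k)|\le1$. For $x\in S$ and $t\ge0$ define

$$\iota_x(t)=\mathrm{KL}\Big(\mathrm N(\sqrt t\,x,I_p)\,\Big\|\int \mathrm N(\sqrt t\,y,I_p)\,\mu(dy)\Big),\qquad T_x(\ell)=\inf\{t:\iota_x(t)\ge\ell\}.$$

Gaussian integration by parts gives $\iota_x'(t)=\frac12\mathrm E\|x-\hat x_t\|^2\in[0,2]$, where $\hat x_t$ is the posterior mean under the prior $\mu$ after observing $\sqrt t\,x+g$. This is a pointwise form of the identity of Guo, Shamai, and Verdú (2005). Define the *sorting radius* by

$$r_\delta(x,\ell)^2=\frac{4\delta\ell}{T_x((1+\delta)\ell)-T_x(\ell)}\quad\text{if }T_x((1+\delta)\ell)\le 20\ell/\delta,$$

and $r_\delta(x,\ell)=0$ otherwise. In the first case, $r_\delta^2$ is twice the average squared estimation error while the information grows from $\ell$ to $(1+\delta)\ell$. In both cases $r_\delta^2\le8$.

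**Algorithm 1** (the argmax sort)

1. Draw independent vectors $a_{j,l}\sim\mathrm N(0,I_p)$, for $j\le J$ and $l\le N$.
2. For each point compute $h_j(x)=\arg\max_l a_{j,l}\cdot x$, for $j\le J$.
3. Sort the points lexicographically by $(h_1(x),\dots,h_J(x))$.

In the next two theorems, $\delta\in(0,1/10]$ and $L\ge L_0$. The constants $N$, $L_0$ and $c>0$ depend only on $\delta$, while $p$ and $\mu$ are arbitrary.

**Theorem 2.1.** *In Algorithm 1 with $J\ge 10L/(\delta\log N)$, the expected number of candidate pairs with*

$$\|x_i-x_j\|^2>r_\delta(x_i,(1-\delta)L)^2+25\delta$$

*is at most $nk\,e^{-cL}$.*

For fixed $\delta$, the algorithm thus needs $O(\log n)$ projections and one sort.

**Theorem 2.2.** *Put $r(x)=r_\delta(x,(1+\delta)L)$. In every projection sort, the expected number of candidate pairs with*

$$\|x_i-x_j\|^2<\tfrac12\{r(x_i)^2+r(x_j)^2\}-\delta \tag{1}$$

*is at most $nk\,e^{-cL}$.*

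We call a pair of points *short* if it satisfies (1).

**Corollary 2.3.** *Let $L=\log(n/k)$ be large enough in terms of $\delta$.*

*(a) Run Algorithm 1 on $\lceil k(n/k)^{(1+\delta)/(1-\delta)}\rceil$ draws from $\mu$. The expected mean squared length of its candidate pairs exceeds that of any projection sort on $n$ draws by at most $27\delta$.*

*(b) Take $m$ projection sorts with $mk\le e^{cL/2}$. The expected fraction of points that belong to a short candidate pair in at least one of them is at most $e^{-cL/2}$.*

*Proof.* All points except $2k$ have exactly $2k$ candidates. So the two means in (a) are at most $\int r^2d\mu+25\delta+o(1)$ and at least $\int r^2d\mu-\delta-o(1)$, respectively. Part (b) is a union bound. □

By (b), when $r$ is essentially constant and $k$ is small, even the best candidate from polynomially many sorts is subject to the same bound.

### 2.1. Preliminary results

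Let $\gamma$ be the standard normal law on $\mathbf R^q$. We use three standard facts. For the first two see Boucheron, Lugosi, and Massart (2013); the third is hypercontractivity (Nelson 1973).

- **(F1)** A $\lambda$-Lipschitz function $\xi$ of $g$ satisfies $\mathrm E\,e^{\varepsilon(\xi-\mathrm E\xi)}\le e^{\varepsilon^2\lambda^2/2}$ for all real $\varepsilon$.
- **(F2)** A law with mean $b$ has relative entropy at least $\|b\|^2/(2t)$ with respect to $\mathrm N(0,tI)$.
- **(F3)** If $u,\tilde u$ are jointly normal with laws $\gamma$ and cross-covariance $\rho I$, $\rho\in[0,1]$, and $0\le f\le1$, then $\mathrm Ef(u)f(\tilde u)\le\gamma(f)^{2/(1+\rho)}$.

For $0\le F\le1$ write $F_v(w)=\mathrm EF(w+\sqrt v\,g)$. The density $F(w+\sqrt v\,\cdot)/F_v(w)$ relative to $\gamma$ has mean $\sqrt v\,\nabla\log F_v(w)$ and is at most $1/F_v(w)$. So (F2) gives

$$\|\nabla\log F_v\|^2\le(2/v)\log(1/F_v).\tag{2}$$

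For a probability measure $\nu$ on $S$ put

$$z_t^\nu(B)=\int e^{y\cdot B-t/2}\nu(dy),\qquad b_t^\nu(x)=\mathrm E\log z_t^\nu(tx+\sqrt t\,g).$$

Then $z^\nu_t$ is the density, relative to $\mathrm N(0,tI)$, of the law $P_\nu$ of $B_t=tX+\sqrt t\,g$ with $X\sim\nu$. Also $b_t^\mu(x)=t/2-\iota_x(t)$. Jensen's inequality gives, for every set $\mathcal A\subset S$,

$$\iota_x(t)\le-\log\mu(\mathcal A)+\tfrac t2\sup_{y\in\mathcal A}\|x-y\|^2.\tag{3}$$

The first lemma is an entropy version of dependent random choice (Fox and Sudakov 2011).

**Lemma 2.4.** *Let $(X,Y)$ have the law $\nu_1\otimes\nu_2$ conditioned on a set of measure $e^{-K}$. For $t>0$ and every integer $m\ge1$,*

$$\mathrm E\,X\cdot Y\le\frac{\mathrm E\,b_t^{\nu_1}(X)+\mathrm E\,b_t^{\nu_2}(Y)+(m+1)K}{t}+\frac1{2m}.$$

*Proof.* For any $\tilde\nu$ and $\nu$, (F2) and data processing give

$$\tfrac t2\Big\|\int y\,d\tilde\nu\Big\|^2\le\mathrm{KL}(P_{\tilde\nu}\|\mathrm N(0,tI))=\int b_t^\nu d\tilde\nu+\mathrm{KL}(P_{\tilde\nu}\|P_\nu)\le\int b_t^\nu d\tilde\nu+\mathrm{KL}(\tilde\nu\|\nu).$$

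Given $X$, let $Y_1,\dots,Y_m$ be independent copies of $Y$, with average $\bar Y$. By the chain rule, the law of $Y$ given $X$ has mean relative entropy at most $K$ with respect to $\nu_2$. The law of $X$ given $Y_1,\dots,Y_m$ has mean relative entropy at most $mK$ with respect to $\nu_1$. Put $\hat X=\mathrm E(X\mid Y_1,\dots,Y_m)$. Then

$$\mathrm E\,X\cdot Y=\mathrm E\,\hat X\cdot\bar Y\le\tfrac12\mathrm E\|\hat X\|^2+\tfrac12\mathrm E\|\mathrm E(Y\mid X)\|^2+\tfrac1{2m}.$$

Apply the first display to the two conditional laws. □

The lower bound uses a smoothing parameter $s\in(0,1/2]$ and a small number $\zeta>0$. Put

$$\eta=\delta^2/44,\qquad \Lambda=48L/(\eta s),\qquad T=\Lambda+22L/\delta,\qquad H=1-s/2.$$

Constants in $O(\cdot)$ may depend on $\delta$ and $s$, but never on $\zeta$. We take $\zeta$ small in terms of $\delta$ and $s$, and then $L$ large. For a random variable $\xi$ and a number $b$ we write

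$$\xi\approx b\quad\text{if}\quad \mathrm E\,e^{\pm\zeta(\xi-b)}\le e^{O(\zeta^2L)}\text{ for both signs.}$$

This implies $\mathrm E\xi=b+O(\zeta L)$. It also implies $\xi=b+O(\zeta L)$ with probability at least $1-e^{-\zeta^2L}$.

**Lemma 2.5.** *Let $z\le e^{\zeta L}\bar z$ be positive probability densities, and take expectations under $z$. If $\mathrm E\,e^{\varepsilon(\log\bar z-b)}\le e^{O(\zeta^2L)}$ for $|\varepsilon|\le2\zeta$, then $\log z\approx b$, and hence $\log z\approx\mathrm E\log z$.*

*Proof.* The bound for the positive sign is immediate. For the other sign, $(\mathrm Ez^{-\zeta})^2\le\mathrm E\bar z^{-2\zeta}\,\mathrm E(\bar z/z)^{2\zeta}$, and $\mathrm E(\bar z/z)=1$. □

Partition $S$ into *classes* according to the integer parts of $\iota_x(t)/(\zeta L)$, for $t\in\zeta L\mathbf Z\cap[0,T]$. The number of classes is bounded in terms of $\delta$, $s$ and $\zeta$. Let $\mu_C$ be $\mu$ conditioned on the class $C$.

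**Lemma 2.6.** *Suppose $\mu(C)\ge e^{-\zeta L}$. Let $B_t=tX+\sqrt t\,g$ with $X\sim\mu_C$, and let $\varphi(t)=\mathrm E\log z_t^{\mu_C}(B_t)$. Then $\varphi$ is convex and $0\le2\varphi'\le1$. For $t\le T$ and all $x\in C$,*

$$\log z_t^{\mu_C}(B_t)\approx\varphi(t),\qquad\varphi(t)=t/2-\iota_x(t)+O(\zeta L).$$

*If $x\in C$ and $r(x)>0$, then $t_1=T_x((1+\delta)L)$ satisfies*

$$2\varphi'(t_1)\le1-r(x)^2/2+O(\zeta).\tag{4}$$

*Proof.* Realize $B_t$ as a Brownian motion with drift $X$. Then $2\varphi'(t)=\mathrm E\|\mathrm E(X\mid B_t)\|^2$, which is nondecreasing because the conditional mean is a martingale. On $C\times[0,T]$, the function $\iota_x(t)$ depends on $x$ only up to $O(\zeta L)$. Given $X$, the variable $\log z_t^\mu(B_t)$ is $\sqrt t$-Lipschitz in $g$, with mean $t/2-\iota_X(t)$. So (F1) and Lemma 2.5, with $\bar z=z_t^\mu$, give the second assertion.

For (4), bound $\varphi'(t_1)$ by the slope of $\varphi$ between $t_1$ and $T_x((1+\delta)^2L)\le22L/\delta$. This interval has length at least $\delta L/2$. □

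Since $\varphi'\ge0$, inequality (4) with $s=1/2$ shows that

$$\mu\{x:r(x)^2>2+\delta\}\le e^{-cL}.\tag{5}$$

### 2.2. An upper bound for the argmax sort

*Proof of Theorem 2.1.* Put $\lambda^2=2\log N$, $J_0=\lceil20L/(\delta\lambda^2)\rceil\le J$, $\omega=\delta^2/10$ and $m_j(x)=\max_la_{j,l}\cdot x$. Call $x$ *regular* if

$$\lambda\sum_{j\le J_0}|m_j(x)-\lambda|\le\omega L.$$

The mean of $|m_j(x)-\lambda|$ is bounded by an absolute constant. So for $N$ large in terms of $\delta$, (F1) shows that each $x$ is regular except with probability $e^{-J_0/2}$.

Let $x\sim\mu$. Choose $j\le J_0$ and $t_0\le t=j\lambda^2$ as functions of $x$, in a way specified below. Let $\Delta$ be the set of points whose first $j$ hash values agree with those of $x$, and let $Y=\lambda\sum_{i\le j}a_{i,h_i(x)}$. The components of the $a_{i,l}$ orthogonal to $x$ are independent of the choice of the maxima. Hence we may write

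$$Y=tx+\sqrt t\,g+\xi x,\qquad \xi=\lambda\sum_{i\le j}(m_i(x)-\lambda)-\sqrt t\,g\cdot x.$$

Put

$$Y_0=\sqrt{t_0/t}\,\{Y-(t-\sqrt{tt_0})x\}=t_0x+\sqrt{t_0}\,g+\sqrt{t_0/t}\,\xi x.$$

By (F1), except with probability $e^{-cL}$, we have $|\xi|\le2\omega L$ and

$$\log z^\mu_t(Y)\ge t/2-\iota_x(t)-3\omega L,\qquad\log z^\mu_{t_0}(Y_0)\le t_0/2-\iota_x(t_0)+3\omega L.$$

For each fixed word $w$ of length $j$, the vector $Y_w=\lambda\sum_{i\le j} a_{i,w_i}$ has law $\mathrm N(0,tI)$. So $\sum_wN^{-j}z^\mu_t(Y_w)$ has mean one. The words whose $\mu$-mass is less than $e^{-\omega L}N^{-j}z^\mu_t(Y_w)$ therefore have expected total mass at most $e^{-\omega L}$. Sum over $j\le J_0$ and use $N^{-j}=e^{-t/2}$. Except with probability $e^{-cL}$,

$$\mu(\Delta)\ge\exp\{-\iota_x(t)-4\omega L\}.\tag{6}$$

A regular $y\in\Delta$ has $y\cdot Y\ge t-\omega L$, and hence

$$y\cdot Y_0\ge t_0+(\sqrt{tt_0}-t_0)\|x-y\|^2/2-\omega L.$$

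The upper bound on $z^\mu_{t_0}(Y_0)$ now gives

$$\mu\{y\in\Delta\text{ regular}:\|x-y\|^2\ge\varrho\}\le\exp\{-\iota_x(t_0)-(\sqrt{tt_0}-t_0)\varrho/2+4\omega L\}.\tag{7}$$

Write $r_-=r_\delta(x,(1-\delta)L)$, $\varrho=r_-^2+25\delta$ and $t_1=T_x((1-\delta^2)L)$.

- If $r_->0$, take $j=\lceil t_1/\lambda^2\rceil$ and $t_0=T_x((1-\delta)L)\ge(1-\delta)L/2$. Since $(\sqrt{tt_0}-t_0)^{-1}\le2/(t-t_0)+1/(2t_0)$,
$$\frac{2\delta(1+\delta)L}{\sqrt{tt_0}-t_0}\le\frac{1+\delta}{1-\delta}(r_-^2+2\delta)\le\varrho.$$
- If $r_-=0$, then $t_1>18L/\delta$. Take $j=\lceil16L/(\delta\lambda^2)\rceil$ and $t_0=t/4$.

In both cases $\iota_x(t)\le(1-\delta^2)L+2\lambda^2$. Thus (6) is at least $e^{-(1-\delta^2/2)L}$, and (7) is at most $e^{-(1+\delta^2/2)L}$.

Discard the candidate pairs that contain an irregular point or a point for which these bounds fail. Their expected number is $O(nke^{-cL})$. At most $J_0e^{(1-\delta^2/2)L}$ sets $\Delta$ have the required mass. Each occupies consecutive positions, so at most $2k^2$ candidate pairs lead out of it. Discard these too. By (7), the expected number of remaining pairs that violate the claimed bound is at most $n^2e^{-(1+\delta^2/2)L}$. Finally $n\le ke^{L+1}$, and we decrease $c$. □

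### 2.3. Short pairs enclosed in a cell

A *cell* is a Borel function $f:\mathbf R^q\to[0,1]$ with $\gamma(f)\ge e^{-5L/\eta}$. Let $(A_\alpha)_{0\le\alpha\le1}$ be a matrix Brownian motion with $A_1=A$. Let $\mathrm P_f$ be the law of $(X,(A_\alpha))$ with density $f(AX)/\gamma(f)$ relative to the product of $\mu$ and Wiener measure. With $f_0=f$, put

$$\sigma_s(dy)=f_s(A_{1-s}y)\,\mu(dy),\qquad\pi_s=\sigma_s(S),$$

$$\mathcal N(x)=\{y:(x,y)\text{ is short and }0\le x\cdot y\le1-\eta\}.$$

We first show that a smoothed cell of large mass contains few short pairs. Proposition 2 then removes the smoothing. For that step it matters that the exponent $\delta^3/100$ below does not depend on $s$.

**Proposition 1.** *Let $f$ be a cell and $s\in(0,1/2]$. There are a partition of $\mathbf R^q$ into sets $D$, whose number is bounded in terms of $\delta$ and $s$, and sets $G_D\subset S$ determined by $A_{1-s}$, with the following property. Except with $\mathrm P_f$-probability $e^{-c(\delta,s)L}$, we have $X\in G_D$ for the set $D$ containing $AX$, and*

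$$\sum_D\int_{G_D\cap\mathcal N(X)}(f1_D)_s(A_{1-s}y)\,\mu(dy)\le e^{-\delta^3L/100}\pi_s+e^{-(1+\delta/2)L}.\tag{8}$$

The proof uses the following formula. Take a class $C$ with $\mu(C)\ge e^{-\zeta L}$, its function $\varphi$, and a Borel function $F$ with values in $[e^{-6L/\eta}/2,1]$. By (2), $\|\nabla\log F_v\|^2\le\Lambda$ for $v\ge s/2$. Let $W$ be a Brownian motion in $\mathbf R^q$ whose law is tilted by $F(W_1)/\gamma(F)$. Put

$$z_h=F_{1-h}(W_h)/\gamma(F),\qquad\psi(h)=\mathrm E\log z_h,\qquad\varphi^*(Q)=\max_{0\le t\le T}\{tQ/2-\varphi(t)\}.$$

Let $\mathrm P_{C,F}$ be defined like $\mathrm P_f$, with $\mu_C$ and $F$ in place of $\mu$ and $f$, and add the observation $B_\tau=\tau X+\sqrt\tau\,g$. The density of $(A_{1-s},B_\tau)$ relative to independent Brownian motions is

$$Z_\tau=\gamma(F)^{-1}\int F_s(A_{1-s}y)\,e^{y\cdot B_\tau-\tau/2}\mu_C(dy).$$

**Lemma 2.7.** *The function $\psi$ is convex on $[0,H]$. Suppose that $\log z_h\approx\psi(h)$ for $h\in\zeta\mathbf Z\cap[0,H]$. Then under $\mathrm P_{C,F}$, for each $\tau\in[0,L]$,*

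$$\log Z_\tau\approx\Phi(\tau):=\max_{0\le Q\le1}\{\psi((1-s)Q)+\tau Q/2-\varphi^*(Q)\}.$$

The lemma is proved in the Appendix.

*Proof of Proposition 1.*

*Step 1: the partition.* Let $\bar f=(f+e^{-6L/\eta})/2$. Partition $\mathbf R^q$ according to the integer parts of

$$(\zeta L)^{-1}\,\mathrm E\log\bar f_{1-h}\big(hu+\sqrt{h(1-h)}\,g\big),\qquad h\in\zeta\mathbf Z\cap[0,H].$$

The number of parts is bounded in terms of $\delta$, $s$ and $\zeta$. Call $i=(C,D)$ *common* if $\mu(C)\ge e^{-\zeta L}$ and $\gamma(f1_D)\ge e^{-\zeta L}\gamma(f)$. For such a pair take $F=(f1_D+e^{-6L/\eta})/2$, and write $\mathrm P_i=\mathrm P_{C,F}$.

The hypothesis of Lemma 2.7 holds for this $F$. Indeed, $W_h=hW_1+\sqrt{h(1-h)}\,g$, and $W_1\in D$ except with probability $e^{-L}$. The density $\bar z=\bar f_{1-h}(W_h)/\gamma(\bar f)$ satisfies $z_h\le e^{\zeta L}\bar z$ and $|\log\bar z|=O(L)$. Its logarithm is $\sqrt\Lambda$-Lipschitz in $g$, and its conditional mean is constant up to $\zeta L$ on $\{W_1\in D\}$. So (F1) and Lemma 2.5 apply.

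*Step 2: a slope bound.* Fix $\tau=\delta L/2$. We claim that if $\Phi(0)+\log\gamma(F)\ge-(1+2\delta/3)L$, then

$$\Phi(\tau)-\Phi(0)\le\tfrac\tau2\{1-r(x)^2/2+O(\zeta)\}\quad\text{for all }x\in C.\tag{9}$$

This is clear if $r(x)=0$. Otherwise take $t_1$ from (4) and put $Q_0=2\varphi'(t_1)$. The convex function

$$\chi(Q)=\psi((1-s)Q)+\varphi(t_1)-t_1Q/2$$

is at least $\psi((1-s)Q)-\varphi^*(Q)$, with equality at $Q_0$. Hence $\chi(Q_0)\le\Phi(0)$. Since $F\le1$, Lemma 2.6 gives

$$\chi(1)\le-\log\gamma(F)-(1+\delta)L+O(\zeta L)\le\Phi(0)-\tau/2.$$

By convexity, $\chi(Q)\le\Phi(0)-\tau(Q-Q_0)/2$ on $[Q_0,1]$. So every term in the maximum defining $\Phi(\tau)$ is at most $\Phi(0)+\tau Q_0/2$; for $Q\le Q_0$ this is immediate. Now (4) gives (9).

*Step 3: the sets $G_D$.* If $\pi_s<e^{-(1+\delta/2)L}$, take $G_D=S$, and (8) holds. Assume from now on that $\pi_s\ge e^{-(1+\delta/2)L}$.

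For common $i$, let $\nu_i(dy)\propto F_s(A_{1-s}y)\mu_C(dy)$. This is the law of $X$ given $A_{1-s}$ under $\mathrm P_i$. The variable $b_\tau^{\nu_i}(X)$ is the conditional expectation of $\log(Z_\tau/Z_0)$ given $X$ and $A_{1-s}$. Apply Lemma 2.7, the Cauchy–Schwarz inequality and Jensen's inequality. Except with $\mathrm P_i$-probability $2e^{-\zeta^2L}$, the point $x=X$ satisfies

$$\log Z_0\le\Phi(0)+O(\zeta L),\qquad b_\tau^{\nu_i}(x)\le\Phi(\tau)-\Phi(0)+O(\zeta L).\tag{10}$$

Let $\sigma^i(dy)=1_C(y)(f1_D)_s(A_{1-s}y)\mu(dy)$, with mass $\pi^i$, so that $\sum_i\pi^i=\pi_s$. If $i$ is common and $\pi^i\ge e^{-\zeta L}\pi_s$, let $G_i$ be the set of $x\in C$ for which (10) holds. Otherwise let $G_i$ be empty. Put $G_D=\bigcup_CG_{(C,D)}$.

Suppose $G_i$ is not empty. Then $\pi^i\ge e^{-6L/\eta}$, so $\sigma^i\le2\pi^i\nu_i$. Also $\gamma(F)Z_0\ge\pi^i/2$, so Step 2 applies and gives

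$$b_\tau^{\nu_i}(x)/\tau\le1/2-r(x)^2/4+O(\zeta)\quad\text{for }x\in G_i.$$

*Step 4: short pairs are rare.* A short pair has $x\cdot y>1-\{r(x)^2+r(y)^2\}/4+\delta/2$. Let $e^{-K}$ be the $\nu_i\otimes\nu_j$-measure of the short pairs in $G_i\times G_j$. If it is positive, Lemma 2.4 with $t=\tau$ and $m=\lceil4/\delta\rceil$ gives

$$\delta/2\le O(\zeta)+(m+1)K/\tau+\delta/8.$$

Hence $K\ge\delta^3L/40$ for small $\zeta$. By Markov's inequality, for each $j$ the event that $X\in G_i$ and $\nu_j(G_j\cap\mathcal N(X))>e^{-\delta^3L/80}$ has $\mathrm P_i$-probability at most $e^{-\delta^3L/80}$. If $X\in G_i$ and none of these events occurs, the left side of (8) is at most $2\pi_se^{-\delta^3L/80}$.

It remains to return to $\mathrm P_f$. On the event $\{X\in C,\ AX\in D\}$ we have $\mathrm P_f\le2\mathrm P_i$ if $i$ is common. If $i$ is not common, this event has $\mathrm P_f$-probability at most $e^{-\zeta L}$. Its intersection with $\{\pi^i<e^{-\zeta L}\pi_s\}$ also has probability at most $e^{-\zeta L}$, because $\pi_s$ has mean $\gamma(f)$ under Wiener measure. Sum over the boundedly many $i$ and $j$. □

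**Proposition 2.** *Let $\kappa=\delta^3/500$. For every cell $f$ there is a set $G\subset S$, determined by the path $(A_\alpha)$, such that $\sigma_0(G\cap\mathcal N(x))\le e^{-(1+\kappa)L}$ for all $x\in G$, and*

$$\mathrm P_f\big(X\notin G,\ \pi_0\le e^{-(1-\kappa)L}\big)\le e^{-cL},\qquad c=c(\delta)>0.$$

*Proof.* Let $M=\lceil3200/(\eta\kappa)^2\rceil$ and $s_l=M^{-l}$. Apply Proposition 1 with $s=s_1,\dots,s_M$. Let $G^0$ consist of the points $y$ that, at each of these scales, belong to $G_D$ for the set $D$ containing $Ay$. Put

$$G=\{x\in G^0:\sigma_0(G^0\cap\mathcal N(x))\le e^{-(1+\kappa)L}\}.$$

Under $\mathrm P_f$, the process $W_\alpha=A_\alpha X$ is a Föllmer (1985) process. That is, $dW=d\beta+v_\alpha\,d\alpha$, where $\beta$ is a Brownian motion and $v_\alpha=\nabla\log f_{1-\alpha}(W_\alpha)$. Given $X$, the restriction of $A_\alpha$ to $X^\perp$ remains an independent Brownian motion. By Itô's formula, for $\alpha<1$,

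$$\int_0^\alpha v\cdot d\beta+\tfrac12\int_0^\alpha\|v\|^2=\log\frac{f_{1-\alpha}(W_\alpha)}{\gamma(f)}\le\frac{5L}\eta.$$

The supermartingale $\exp(-\frac12\int v\cdot d\beta-\frac18\int\|v\|^2)$ is therefore at least $\exp(\frac18\int\|v\|^2-5L/(2\eta))$. It follows that $\int_0^1\|v\|^2\le40L/\eta$ except with probability $e^{-L}$.

On that event, some interval $[1-s_l,1-s_{l+1}]$ with $l\le M$ carries at most a fraction $1/M$ of the integral. Apply Cauchy–Schwarz on this interval and on $[1-s_{l+1},1]$ to get

$$\Big\|\int_{1-s_l}^1v_\alpha\,d\alpha\Big\|\le\sqrt{160Ls_l/(\eta M)}.$$

Call a scale $s_l$ *calm* if this inequality holds.

Fix $s=s_l$ and a set $D$ at this scale, and put $F=(f1_D+e^{-2L})/2$. Let $y\in\mathcal N(X)$ and $\rho=X\cdot y$. Given $X$, $A_{1-s}$ and $W$,

$$Ay\sim\mathrm N\big(A_{1-s}y+\rho(W_1-W_{1-s}),\ s(1-\rho^2)I\big).$$

Since $1-\rho^2\ge\eta$, inequality (2) shows that $\log F_{s(1-\rho^2)}$ is $\sqrt{5L/(s\eta)}$-Lipschitz. At a calm scale, replacing the increment of $W$ by that of $\beta$ therefore changes this logarithm by at most $\kappa L/2$. Averaging over the increment of $\beta$ gives

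$$\mathrm E\big[F(Ay)1_{\{s\text{ calm}\}}\mid X,A_{1-s}\big]\le e^{\kappa L/2}F_s(A_{1-s}y).$$

Integrate over $y\in G_D\cap\mathcal N(X)$, sum over $D$, and apply Markov's inequality and (8). Except with probability $e^{-cL}$, we have $X\in G^0$, some scale is calm, and every calm scale $s$ satisfies

$$\sigma_0(G^0\cap\mathcal N(X))\le e^{\kappa L}\big\{e^{-5\kappa L}\pi_s+2e^{-(1+\delta/2)L}\big\}.$$

Finally, $\pi_s/\pi_0$ has $\mathrm P_f$-mean at most one. So $\pi_s\le e^{\kappa L}\pi_0$ at all $M$ scales, except with probability $Me^{-\kappa L}$. If also $\pi_0\le e^{-(1-\kappa)L}$, the last display is at most $e^{-(1+\kappa)L}$, and $X\in G$. □

### 2.4. A lower bound for every key

*Proof of Theorem 2.2.* Condition on any auxiliary randomness in the key. By (5), we may discard the candidate pairs that contain a point with $r^2>2+\delta$. The remaining short pairs have positive inner product.

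Every short pair contains a point $x$ with $r(x)>0$. For such a point, (3) at $t=T_x((1+\delta)L)\le22L/\delta$ gives

$$\mu\{y:x\cdot y>1-\eta\}\le e^{-(1+\delta/2)L}.$$

So the expected number of short pairs with inner product above $1-\eta$ is at most $2n^2e^{-(1+\delta/2)L}$. It remains to count the candidate pairs with $x_j\in\mathcal N(x_i)$.

Let $\Gamma$ be the distribution function of the key under $\gamma$. Break ties with independent uniform variables $\xi_i$. Writing $y_i=\mathrm{key}(Ax_i)$, put

$$U_i=(1-\xi_i)\Gamma(y_i-)+\xi_i\Gamma(y_i).$$

Each $U_i$ is uniform on $[0,1]$, and the $U_i$ are nondecreasing along the sorted list. For a dyadic interval $I$ of length $2^{-l}$, let $f^I(u)=\mathrm{Prob}(U_i\in I\mid Ax_i=u)$. Then $\gamma(f^I)=2^{-l}$, so $f^I$ is a cell for $l\le l_*=\lceil4L/(\eta\log2)\rceil$. Given the path $(A_\alpha)$, the pairs $(x_i,U_i)$ are independent, and $U_i\in I$ has probability $\pi(I)$, the mass $\pi_0$ of this cell.

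Starting from $[0,1]$, bisect an interval whenever $\pi(I)>e^{-(1-\kappa)L}$ and its level is less than $l_*$. This creates at most $l_*e^{(1-\kappa)L}$ boundaries, and each is crossed by at most $2k^2$ candidate pairs. Every other candidate pair lies in one final interval.

By (F3), two points with inner product in $[0,1-\eta]$ fall in a common interval of level $l_*$ with probability at most $2^{-l_*\eta/2}\le e^{-2L}$. Such pairs contribute at most $n^2e^{-2L}$.

The other final intervals have $\pi(I)\le e^{-(1-\kappa)L}$. Fix $I$ of level $l<l_*$, and take $G$ from Proposition 2 for $f^I$. The expected number of indices with $U_i\in I$, $\pi(I)\le e^{-(1-\kappa)L}$ and $x_i\notin G$ is at most $n2^{-l}e^{-cL}$. Each index belongs to at most $4k$ candidate pairs. The expected number of pairs with $U_i,U_j\in I$, $x_i,x_j\in G$ and $x_j\in\mathcal N(x_i)$ is at most $n^22^{-l}e^{-(1+\kappa)L}$.

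Sum over the $2^l$ intervals of each level and over the $O(L)$ levels. Since $ke^{L-1}\le n\le ke^{L+1}$, the total of all contributions is at most $nke^{-cL}$ after decreasing $c$. □

## 3. Application

Murua and Wicker (2020) call a candidate an $\epsilon$-$k$-nearest-neighbor if it is at most $1+\epsilon$ times as far as the $k$-th nearest neighbor. They test their method by estimating the dimension of uniform data in a ball. We treat both questions for the uniform distribution $\mu$ on the unit sphere of a $d$-dimensional subspace of $\mathbf R^p$.

**Corollary 3.1.** *For this $\mu$, let $n,d\to\infty$ with $\log(n/k)/d\to a\in(0,\infty)$, and put $w=e^{-2a}$.*

*(a) In Algorithm 1, with $\delta\to0$ slowly enough, all but a vanishing expected fraction of the candidate pairs have squared length $2w+o(1)$.*

*(b) Take any $m$ projection sorts with $\log(mk)=o(\log n)$. For each fixed $\epsilon>0$, the expected fraction of points with a candidate at squared distance below $2w-\epsilon$ tends to zero.*

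*(c) The squared distance from a point to its $k$-th nearest neighbor tends in probability to $2w/(1+\sqrt{1-w})$.*

*Proof.* Let $t=\sigma d$ with $\sigma$ fixed. The projection of $tx+\sqrt t\,g$ on the subspace has norm $d\sqrt{\sigma(1+\sigma)}+o(d)$. One coordinate of a point drawn from $\mu$ has density proportional to $(1-u^2)^{(d-3)/2}$. By Laplace's method,

$$\frac{\iota_x(t)}d\to\sigma-\max_u\Big\{u\sqrt{\sigma(1+\sigma)}+\tfrac12\log(1-u^2)\Big\}=\tfrac12\log(1+\sigma).$$

Thus $T_x(\ell)/d-(e^{2\ell/d}-1)\to0$ for $\ell$ proportional to $d$. Both radii $r_\delta(x,(1\pm\delta)L)^2$ then tend to $2w$ as $d\to\infty$ and then $\delta\to0$. Parts (a) and (b) follow from Theorems 2.1 and 2.2. For (c), the cap $\{y:x\cdot y\ge u\}$ has mass $(1-u^2)^{d/2}e^{o(d)}$. Hence the inner product with the $k$-th nearest neighbor tends to $\sqrt{1-w}$. □

In this regime, with $k=n^{o(1)}$, the best ratio available to $n^{o(1)}$ projection sorts is therefore given by

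$$(1+\epsilon)^2=1+\sqrt{1-(k/n)^{2/d}}<2,$$

and a single sort attains it. A single line does much worse. The components of the points orthogonal to that line are independent of the order, so its typical candidate has squared distance $2+o(1)$, like a random point.

Part (a) also shows that sorted neighbors obey the power law $2(k/n)^{2/d}$, whereas exact neighbors do not. Let $V_k$ be the mean squared length of the candidate pairs with window $k$. Sliding sums compute it in $O(np)$ operations. In the spirit of Farahmand, Szepesvári, and Audibert (2007), put

$$\hat d=\frac{2\log(k_2/k_1)}{\log(V_{k_2}/V_{k_1})}.$$

**Corollary 3.2.** *For the same $\mu$, let $\log n/d\to a\in(0,\infty)$ and $k_i=\lceil n^{\beta_i}\rceil$, where $0\le\beta_1<\beta_2<1$. With one argmax sort and $\delta\to0$ slowly enough, $\hat d/d\to1$ in probability. If $V_k$ is replaced by the mean squared distance to the exact $k$-th nearest neighbor, then*

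$$\frac{\hat d}d\to\frac{\log(w_2/w_1)}{\log(w_2/w_1)+\log\{(1+\sqrt{1-w_1})/(1+\sqrt{1-w_2})\}}<1,\qquad w_i=e^{-2a(1-\beta_i)}.$$

*Proof.* Choose $J$ for $L=\log n$, so that Theorem 2.1 covers both windows. Squared distances are bounded, so Corollary 3.1 gives the limits of all the means. Finally, $2\log(k_2/k_1)/d\to\log(w_2/w_1)$. □

The last formula can be compared informally with Table 1 of Murua and Wicker (2020), although their setting of a ball and bounded $k$ lies outside the corollary. Take $d=50$, $k_1=15$, $k_2=30$ and $w_i=(k_i/n)^{2/d}$. The formula gives $0.70$ for $n=10^5$ and $0.74$ for $n=10^6$. Their estimator is inflated by a factor of about $5.6/5$ at $k=30$, as its value for $d=5$ indicates. Including this factor gives $39.1$ and $41.6$, and they report $38.7$ and $41.6$ with exact neighbors.

## 4. Conclusion

For independent data on a sphere, the distances attainable by projecting and sorting are determined by a Gaussian estimation problem. One key attains them for every distribution, up to the stated additive error and slack in the sample size. An improvement beyond these errors, in the sense of Theorem 2.2, needs polynomially many sorts or candidates, or a method outside Definition 1.1.

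The results are asymptotic. Our proof takes $N=\exp(O(\delta^{-6}))$, and we make no claim about practical block sizes. We have not determined the best key when the number of sorts is a substantial power of $n$, nor the best multiplicative guarantee in low intrinsic dimension.

## Appendix

We prove Lemma 2.7. By Itô's formula, $2\psi'(h)=\mathrm E\|\nabla\log F_{1-h}(W_h)\|^2\in[0,\Lambda]$. This gradient is a martingale under the tilted law, so $\psi$ is convex.

From now on $A_\alpha$, $W_h$ and $B_\tau$ are independent standard Brownian motions. For $\alpha+h\le H$ put

$$Z(\alpha,h,\tau)=\gamma(F)^{-1}\int F_{1-\alpha-h}(A_\alpha y+W_h)\,e^{y\cdot B_\tau-\tau/2}\mu_C(dy).$$

This is a martingale in each parameter. Let $\langle\cdot\rangle$ be the average over $y$ with weight proportional to the integrand. With the gradient evaluated at $A_\alpha y+W_h$, put

$$\bar y=\langle y\rangle,\qquad v=\langle\nabla\log F_{1-\alpha-h}\rangle,\qquad\Gamma=\langle(\nabla\log F_{1-\alpha-h})\,y^{\mathsf T}\rangle.$$

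These quantities are bounded, with $\|\bar y\|\le1$ and $\|v\|^2\le\Lambda$. Fix $\varepsilon=\pm\zeta$, and put

$$\theta=\varepsilon(1+\varepsilon),\qquad M=\mathrm EZ^{1+\varepsilon},\qquad K=\mathrm EZ^{1+\varepsilon}\|v\|^2\le\Lambda M.$$

Since $M(1-s,0,\tau)$ is the mean of $Z_\tau^\varepsilon$ under $\mathrm P_{C,F}$, we must show that $\log M(1-s,0,\tau)\le\varepsilon\Phi(\tau)+O(\zeta^2L)$.

*A differential inequality.* Matrix norms below are Frobenius norms. Itô's formula gives

$$\partial_\tau M=\tfrac\theta2\mathrm EZ^{1+\varepsilon}\|\bar y\|^2,\qquad\partial_hM=\tfrac\theta2K,\qquad\partial_\alpha M=\tfrac\theta2\mathrm EZ^{1+\varepsilon}\|\Gamma\|^2.\tag{11}$$

As $\tau$ varies, $dZ=Z\bar y\cdot dB$ and $d(Zv)=Z\Gamma\,dB$. Write $P=v\bar y^{\mathsf T}$ and $\Gamma=P+\Sigma$. Applying Itô's formula to $Z^{\varepsilon-1}\|Zv\|^2$ gives

$$\partial_\tau K=\mathrm EZ^{1+\varepsilon}\big\{\tfrac\theta2\|P\|^2+2\varepsilon\,P\cdot\Sigma+\|\Sigma\|^2\big\}.$$

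Subtract the last identity in (11) and complete the square:

$$\partial_\tau K-\partial_\alpha M=\mathrm EZ^{1+\varepsilon}\big\{(1-\tfrac\theta2)\|\Sigma\|^2+\varepsilon(1-\varepsilon)P\cdot\Sigma\big\}\ge-\zeta^2\Lambda M.\tag{12}$$

*A comparison function.* Let $\psi^*(R)=\max_{0\le h\le H}\{hR/2-\psi(h)\}$, and put

$$\Theta(\alpha,h,\tau)=\log\int_0^1\!\!\int_0^\Lambda\exp\Big\{\frac{\tau Q+hR+\alpha QR}2-\varphi^*(Q)-\psi^*(R)\Big\}\,dR\,dQ.$$

The exponent is $O(L)$-Lipschitz in $Q$ and $O(1)$-Lipschitz in $R$. So $\Theta$ differs from the maximum of the exponent by $O(\log L)$. Convex duality gives

$$\Theta(0,h,\tau)=\psi(h)+\varphi(\tau)+O(\log L),\qquad\Theta(1-s,0,\tau)=\Phi(\tau)+O(\log L).\tag{13}$$

Regard the normalized integrand as a law for $(Q,R)$. The conditional mean of $R$ is nondecreasing in $Q$, so $\mathrm{Cov}(Q,R)\ge0$. Writing derivatives as subscripts, we get

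$$0\le2\Theta_\tau\le1,\qquad\Theta_{\tau h}=\tfrac14\mathrm{Cov}(Q,R)\ge0,\qquad\Theta_\alpha=2\Theta_\tau\Theta_h+2\Theta_{\tau h}.$$

Put $w=e^{-\theta\Theta}$. From (12) and $\theta K=2\partial_hM$,

$$\partial_\alpha(Mw)\le\partial_\tau(Kw)+\partial_h(2\Theta_\tau Mw)+\big\{\zeta^2\Lambda-2(1+\theta)\Theta_{\tau h}\big\}Mw.$$

Integrate over the shrinking rectangle $\Omega_\alpha=[0,H-\alpha]\times[0,T-\alpha\Lambda]$, as in the uniqueness argument of Chen (2020). The boundary terms at $h=0$ and $\tau=0$ are nonpositive. Those at the other two sides are absorbed by the motion of the sides, because $2\Theta_\tau\le1$ and $K\le\Lambda M$. Hence

$$\frac d{d\alpha}\int_{\Omega_\alpha}Mw\le\zeta^2\Lambda\int_{\Omega_\alpha}Mw,\qquad0\le\alpha\le1-s.\tag{14}$$

*Initial and final values.* At $\alpha=0$, $Z$ is a product of two independent densities. Lemma 2.6 and the hypothesis of Lemma 2.7 give

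$$\log M(0,h,\tau)\le\varepsilon\{\psi(h)+\varphi(\tau)\}+O(\zeta^2L)$$

for $h$ on the grid. By (11), $|\partial_h\log M|=O(\zeta L)$, and $\psi'=O(L)$, so the bound extends to all $h\le H$. Since $\Theta=O(L)$, we have $\theta\Theta=\varepsilon\Theta+O(\zeta^2L)$. Thus (13) gives $Mw\le e^{O(\zeta^2L)}$ on $\Omega_0$, and (14) gives

$$\int_{\Omega_{1-s}}Mw\le e^{O(\zeta^2L)}.$$

For $\tau\le L$, the box $[0,1/L]\times[\tau,\tau+1]$ lies in $\Omega_{1-s}$. By (11), $\log(Mw)$ varies by $O(1)$ on this box. So $Mw\le e^{O(\zeta^2L)}$ at $(1-s,0,\tau)$, and the second identity in (13) completes the proof. □
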